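\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\uq}{\underline{q}}

\title{\bf A Model-Free Wald--Wolfowitz Theorem for\\ Risk-inclusive Adaptive Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Response-adaptive trials try to spare participants inferior doses while reaching a verdict that does not depend on an outcome model. We determine how well this can be done. For a prespecified contrast of a bounded efficacy endpoint, we require type I error at most $\alpha$ under every law with effect at most $\tau$, and power at least $1-\beta$ under every law with effect at least $\tau+\gamma$. The cost of a trial is its expected efficacy--safety regret plus a price per participant. At fixed $\alpha$ and $\beta$ the least possible cost has order $\gamma^{-2}$, and we compute it to within a bounded number of participants. We then construct one trial that meets both error guarantees in finite samples, without burn-in and under arbitrary population drift. At effect $\tau$ and at effect $\tau+\gamma$, its cost exceeds that of the best trial tailored to the true law by at most a constant times the sum of $\log(1/\gamma)$ and the cumulative squared error of its working regressions. The cost bounds assume only that conditional variances are bounded below. For a correct $d$-dimensional linear working model the excess is $O(d\log(1/\gamma))$, and this order is minimax among trials that remain valid under drift. Finally, for small effects, a trial can be at most twice as long as the shortest valid trial while incurring at most twice the regret of the safest. The factor two is sharp.
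\end{abstract}

\section{Introduction}

A dose-ranging trial must decide whether a drug deserves further development, and it must treat its own participants well in the meantime. Covariate-adjusted response-adaptive randomization serves the second purpose by steering each participant toward a dose that appears effective and safe for that person. The same steering reduces the overlap between arms on which a model-free verdict depends.

\citet{kanrar} address this tension with Risk-inclusive Thompson Sampling (RiTS). Working models for efficacy and safety drive a clipped allocation rule, and asymptotic confidence sequences \citep[AsympCS,][]{asympcs} provide inference that tolerates mis-specification. Their study leaves three questions open. (1) Can the burn-in be removed? Their guarantee is asymptotic, and with light clipping their simulations show miscoverage of up to $21\%$ for RiTS at a nominal $1.67\%$. (2) How should safety, length and efficiency be balanced? They find that safer allocation lengthens trials, but it is not known how much lengthening is necessary. (3) Can the same trial also stop efficiently when the drug does not work? In their null scenario, AsympCS needs longer trials than a group sequential test.

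For two simple hypotheses and a fixed design, such questions have a classical answer. The sequential probability ratio test minimizes the expected sample size under both hypotheses among all tests with its error probabilities \citep{ww}. We prove a counterpart of this theorem, up to an additive term, when both hypotheses are nonparametric, the design is adaptive, participants have arbitrary covariates, and harm is part of the cost. The optimal trial enrolls of order $\gamma^{-2}$ participants, where $\gamma$ is the gap between the hypotheses. With a correct linear working model, advance knowledge of the entire data-generating law saves only $O(\log(1/\gamma))$ of them.

The main difficulty is to spend both error probabilities almost exactly. An error of order $\gamma$ in either one is worth order $1/\gamma$ participants, and boundary overshoot and variance estimation both typically produce errors of that size. Our procedure therefore carries the conditional type I error and the conditional power as its state, and updates each by a fair bet. An entropy argument shows that enforcing both guarantees over the whole nonparametric model wastes only a bounded number of participants.

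Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:methods} presents the trial and the main theorem. Sections~\ref{sec:learning} and~\ref{sec:safety} determine the prices of learning and of safety, and Section~\ref{sec:discussion} discusses limitations. All proofs are in Appendix~\ref{sec:technical}.

\subsection{Related Work}\label{sec:related}

\paragraph{Optimal Sequential Designs}
\citet{robbins} and \citet{hayre} study sequential comparisons of two normal populations with few inferior allocations or unequal sampling costs, and \citet{adusumilli} treats joint sampling and stopping in a diffusion limit. Our allocation is the covariate version of the cost-weighted Neyman rule from this literature. Another line of work gives first-order optimality as the error probability vanishes \citep{chernoff,gk}. In that regime, \citet{qin} characterize the length--regret frontier for exponential families without covariates, and bound the loss in both criteria. Section~\ref{sec:safety} is a counterpart of their bounds. Our main theorem differs from these results in holding at each fixed pair of error probabilities, with an additive remainder.

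\paragraph{Model-free Inference in Adaptive Experiments}
\citet{bibaut} and \citet{cho} study the expected sample size of nonparametric sequential procedures whose error control is asymptotic in a burn-in. Work on adaptive Neyman allocation and efficiency bounds compares the variances of estimators at a fixed horizon \citep{armstrong,dai,lsz,ls}. We compare the cost of the complete trial with that of every valid design, stopping rule and test. Expressing a bandit guarantee through the error of an online regression oracle follows \citet{foster}.

\paragraph{Betting and Conditional Error}
Finite-sample inference by betting on bounded observations is developed by \citet{wsr}, and \citet{cook} apply it to augmented inverse propensity weighted (AIPW) pseudo-outcomes. The duality between log-optimal bets and least favorable nulls \citep{larsson} guides our lower bound. Conditional error is a standard tool in adaptive trials \citep{ph,ms}; \citet{koning} use conditional rejection probabilities to build anytime-valid tests, and \citet{baas} optimize bets for single-arm binary trials. Slack in martingale tests can be reduced by randomization \citep{manole} or by avoiding overshoot \citep{fischer}. To our knowledge, the coupled recursion of Section~\ref{sec:evaluation}, its analysis and the resulting additive optimality theorem are new.

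\section{Methods}\label{sec:methods}

\subsection{Framework}

There are $K\ge2$ arms. A participant's profile consists of a covariate $X$ in a standard Borel space and potential efficacy and safety outcomes $R(a),S(a)\in[0,1]$, $a\in[K]$. Larger values are better. For a profile law $P$, the target is
\[
\Delta(P):=\sum_{a=1}^K\E\,Y(a),\qquad Y(a):=v_aR(a),\qquad 0<|v_a|\le1 .
\]
With $K=2$ and $v=(-1,1)$ this is the effect of a dose against placebo. For larger $K$ it includes dose--response trend contrasts and the average effect of the active doses.

Let $\cH_{n-1}$ contain everything known before participant $n$ arrives, including coin tosses. A \emph{trial} uses $\cH_{n-1}$ either to stop and declare efficacy or futility, or to choose an allocation rule $q_n(x)=(q_{n,a}(x))_{a\in[K]}$. Let $N$ be the number enrolled. We work under the following conditions.
\begin{enumerate}
\item[(A1)] \textbf{Randomization:} Given $\cH_{n-1}$ and the $n$-th profile, the arm $A_n$ is drawn from $q_n(X_n)$.
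\item[(A2)] \textbf{Consistency:} We observe $X_n,A_n,R_n(A_n),S_n(A_n)$, and hence $Y_n:=Y_n(A_n)$, before the next enrollment.
\item[(A3)] \textbf{Population:} Given $\cH_{n-1}$, the $n$-th profile has law $P_n$. The population is \emph{stationary} if $P_n\equiv P$. A \emph{drifting} population may choose $P_n$ as any function of $\cH_{n-1}$.
\end{enumerate}
Drift covers time trends and recruitment that reacts to the course of the trial, both familiar objections to adaptive randomization \citep{pe}.

Fix $\alpha,\beta\in(0,1/4]$, $|\tau|\le K$ and $\gamma\in(0,1/2]$.
\begin{definition}
A trial is \emph{drift-valid} if it declares efficacy with probability at most $\alpha$ whenever $\Delta(P_n)\le\tau$ for all $n$, and with probability at least $1-\beta$ whenever $\Delta(P_n)\ge\tau+\gamma$ for all $n$. It is \emph{valid} if this holds for all stationary populations.
\end{definition}

As in RiTS, utility is $U(a):=wR(a)+(1-w)S(a)$ for a chosen $w\in[0,1]$. For a stationary law $P$, write
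\[
\mu_a(x):=\E[Y(a)\mid x],\qquad \sigma_a^2(x):=\var[Y(a)\mid x],\qquad u_a(x):=\E[U(a)\mid x],
\]
and put $m:=\sum_a\mu_a$ and $g_a:=\max_bu_b-u_a$. Given a price $\kappa>0$ per participant, define
\[
\Reg:=\E\sum_{n\le N}g_{A_n}(X_n),\qquad \Cost(P):=\kappa\,\E N+\Reg,\qquad \Opt(P):=\inf_{\text{valid trials}}\Cost(P).
\]
The infimum is taken separately for each $P$. The benchmark may therefore be designed with full knowledge of $P$, and it need not be valid under drift.

\subsection{Trial Optimization Using Inverse-root Allocation}

Fix $\sigma_0\in(0,1]$. For $\sigma\in[\sigma_0,1]^K$, $g\in[0,1]^K$ with $\min_ag_a=0$, and $\rho\ge0$, define
\begin{equation}\label{eq:alloc}
\mathsf q_a(\sigma,g,\rho):=\frac{\sigma_a}{\sqrt{\psi+\rho g_a}},
\end{equation}
where $\psi=\psi(\sigma,g,\rho)>0$ is the unique number for which these probabilities sum to one. At $\rho=0$ this is Neyman allocation. Increasing $\rho$ moves participants away from the arms that are worst for them.

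Before participant $n$ arrives, any working models supply $\cH_{n-1}$-measurable forecast functions $\hat\mu_{n,a}\in[-1,1]$, $\hat\sigma_{n,a}\in[\sigma_0,1]$ and $\hat u_{n,a}\in[0,1]$. Define $\hat m_n$ and $\hat g_n$ from them as above. Set $\rho_1:=0$, and for $n\ge2$ let $\rho_n$ solve
\begin{equation}\label{eq:rho}
\kappa\rho=\frac1{n-1}\sum_{i<n}\Big[\{\hat m_i(X_i)-\tau\}^2+\psi\big(\hat\sigma_i(X_i),\hat g_i(X_i),\rho\big)\Big].
\end{equation}
The right side is continuous, nonincreasing in $\rho$ and at most $5K^2$, so there is a unique root, and $\rho_n\le5K^2/\kappa$. We allocate by $q_n(x):=\mathsf q(\hat\sigma_n(x),\hat g_n(x),\rho_n)$. Every propensity is then at least
\[
\uq:=\sigma_0/\sqrt{K^2+5K^2/\kappa}.
\]

\subsection{Robust Trial Evaluation Using Two Error Budgets}\label{sec:evaluation}

The state is a pair $0<p<r<1$. Here $p$ is the conditional probability of declaring efficacy that we may still spend under the null, and $r$ is the conditional power that we still owe under the alternative. Let $B:=2K+1+2/\uq$. Round $n$ has four steps.
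\begin{enumerate}
\item[(Step 1)] \textbf{Scale:} Put $\hat V_n:=\max\{\sigma_0^2,(n-1)^{-1}\sum_{i<n}D_i^2\}$, with $\hat V_1:=1$, and $\lambda_n:=\gamma/\hat V_n$.
\item[(Step 2)] \textbf{Stopping:} While $r-p<\min\{1/6,2B\lambda_n\}$, hold the following lottery. Let $z=0$ if $p+r\le1$ and $z=1$ otherwise. With probability $1/3$, set $(p,r)=(z,z)$ and stop, declaring efficacy if $z=1$ and futility if $z=0$. Otherwise replace $(p,r)$ by $\big(z+\frac32(p-z),\,z+\frac32(r-z)\big)$.
\item[(Step 3)] \textbf{Pseudo-outcome:} Enroll participant $n$, allocate by $q_n$, and compute
\[
D_n:=\hat m_n(X_n)+\frac{Y_n-\hat\mu_{n,A_n}(X_n)}{q_{n,A_n}(X_n)}-\tau .
\]
Both $|D_n|$ and $|D_n-\gamma|$ are at most $B$.
\item[(Step 4)] \textbf{Budgets:} With $s_n:=\min\{\lambda_n/(r-p),\,1/(2B)\}$, update
\begin{equation}\label{eq:update}
p\leftarrow p+s_n\,p(1-p)\,D_n,\qquad r\leftarrow r+s_n\,r(1-r)\,(D_n-\gamma).
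\end{equation}
\end{enumerate}
Recursion \eqref{eq:update} imitates the evolution of the conditional error and power of Wald's test for a Brownian drift. Because it is linear in $D_n$, its fairness depends only on the mean of $D_n$. Algorithm~\ref{alg} reserves a fraction $\gamma^2$ of each error probability for a test at a fixed deadline.

\begin{algorithm}[ht]
\caption{The two-budget trial}\label{alg}
\begin{algorithmic}[1]
\Require $\alpha,\beta,\tau,\gamma$; contrast $v$; weight $w$; price $\kappa$; floor $\sigma_0$; working models.
\State $p\gets\alpha(1-\gamma^2)$; \ $r\gets1-\beta(1-\gamma^2)$; \ $n_{\max}\gets\lceil8B^2\gamma^{-2}\log\{1/(\alpha\beta\gamma^2)\}\rceil$.
\For{$n=1,\dots,n_{\max}$}
\State Obtain the forecasts, and compute $q_n$ from \eqref{eq:alloc} and \eqref{eq:rho}.
\State Perform Steps 1--4, ending the trial if Step 2 stops.
\EndFor
\State Declare efficacy if $\sum_{n\le n_{\max}}D_n\ge n_{\max}\gamma/2$, and futility otherwise.
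\end{algorithmic}
\end{algorithm}

\subsection{Validity and Optimality}

\begin{theorem}\label{thm:valid}
For any working models, Algorithm~\ref{alg} is drift-valid and enrolls at most $n_{\max}$ participants.
\end{theorem}

Optimality needs one assumption, which plays no part in validity.
\begin{assumption}\label{as:var}
The population is stationary, and $\sigma_a(X)\ge\sigma_0$ almost surely for all $a\in[K]$.
\end{assumption}

For an allocation rule $q$, define the variance and regret per participant,
\[
V(q):=\var\,m(X)+\E\sum_a\frac{\sigma_a^2(X)}{q_a(X)},\qquad H(q):=\E\sum_aq_a(X)g_a(X).
\]
Let $\rho^*$ solve $\kappa\rho=\var\,m(X)+\E\,\psi(\sigma(X),g(X),\rho)$. Put $q^*(x):=\mathsf q(\sigma(x),g(x),\rho^*)$, $V^*:=V(q^*)$ and $H^*:=H(q^*)$. Let $D^*$ be the pseudo-outcome of Step 3 with forecasts $\mu$ and allocation $q^*$. Write $\kl$ for the Bernoulli Kullback--Leibler divergence, and set
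\[
(I,D^\circ):=\begin{cases}\big(\kl(1-\beta,\alpha),\ D^*\big)&\text{if }\Delta(P)=\tau+\gamma,\\[2pt]
\big(\kl(1-\alpha,\beta),\ \gamma-D^*\big)&\text{if }\Delta(P)=\tau,\end{cases}
\qquad
\eta:=\frac{\E\log(1+\gamma D^\circ/V^*)}{\kappa+H^*}.
\]
Thus $I$ is the information a valid trial must collect, and $\eta$ is a rate of information per unit cost. The cumulative prediction error of the working models is
\[
\cE:=\E\sum_{n\le N}e_n(X_n)^2,\qquad e_n^2:=\sum_a\big\{(\hat\mu_{n,a}-\mu_a)^2+(\hat\sigma_{n,a}-\sigma_a)^2+(\hat u_{n,a}-u_a)^2\big\}.
\]
Finally, put $\ell_0:=\log\{1/(\alpha\beta)\}$ and $\ell:=\log\{1/(\alpha\beta\gamma)\}$.

\begin{theorem}\label{thm:main}
There are $C,\gamma_0>0$, depending only on $(K,\kappa,\sigma_0)$, with the following property. Let $\gamma\le\gamma_0$, and let $P$ satisfy Assumption~\ref{as:var} with $\Delta(P)\in\{\tau,\tau+\gamma\}$.
\begin{itemize}
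\item[(a)] The least possible cost satisfies
\[
\big|\Opt(P)-I/\eta\big|\le C\ell_0,\qquad\text{where}\quad \frac1\eta=\frac{2V^*(\kappa+H^*)}{\gamma^2}\{1+O(\gamma)\}.
\]
\item[(b)] For any working models, Algorithm~\ref{alg} satisfies
\[
\Cost(P)\le\Opt(P)+C(\ell+\cE).
\]
\end{itemize}
\end{theorem}

No smoothness or dimension restriction is placed on $P$. As in the Wald--Wolfowitz theorem, a single procedure serves both hypotheses. Prediction error enters the bound in units of participants, without a factor $\gamma^{-2}$. A poor working model can thus raise the cost, by the amount shown, but it cannot compromise either the level or the power.

\section{The Price of Learning}\label{sec:learning}

We next show that a prediction term is unavoidable, and evaluate it for linear working models. For a $K$-vector of functions, write $\|f\|^2:=\E\sum_af_a(X)^2$, where the expectation is over a fresh $X$ only.

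Let $\varphi(x)\in\mathbb R^d$ be known features of Euclidean norm at most one. Call $P$ \emph{$b$-linear} if each of $\mu_a$, $\mu_a^2+\sigma_a^2$ and $u_a$ is uniformly within $b$ of some $\vartheta^T\varphi$ with $|\vartheta|^2\le d$. The \emph{linear forecasts} apply the Vovk--Azoury--Warmuth form of online ridge regression to $Y$, $Y^2$ and $U$ within each arm, as detailed in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:learn}
Under the conditions of Theorem~\ref{thm:main}, the following hold with $c,C>0$ depending only on $(K,\kappa,\sigma_0)$.
\begin{itemize}
\item[(a)] Every drift-valid trial satisfies
\[
\Cost(P)\ge\Opt(P)+c\,\E\sum_{n\le N}\|q_n-q^*\|^2-C\ell_0 .
\]
\item[(b)] If $P$ is $b$-linear, Algorithm~\ref{alg} with the linear forecasts satisfies
\[
\Cost(P)\le\Opt(P)+C(d\,\ell+b^2\,\E N).
\]
\item[(c)] Let $K=2$, $v=(-1,1)$, $\tau=0$, $w=1/2$ and $\sigma_0\le2/5$. Let $\varphi$ consist of the indicators of $d\le1/\gamma$ strata. For every drift-valid trial there is a $0$-linear $P$ satisfying Assumption~\ref{as:var}, with $\Delta(P)=\gamma$, such that
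\[
\Cost(P)\ge\Opt(P)+c\,d\log(1/\gamma)-C\ell_0 .
\]
\end{itemize}
\end{theorem}

At fixed $\alpha$ and $\beta$, the minimax excess cost of drift-valid trials in this linear model therefore has exact order $d\log(1/\gamma)$ as $\gamma\to0$. The laws used in part (c) differ only in their safety endpoint.

\section{The Price of Safety}\label{sec:safety}

We now separate length from regret. Fix $\alpha,\beta$ and a law $P$ satisfying Assumption~\ref{as:var}, and let $\gamma\to0$ with $\tau=\Delta(P)-\gamma$ or $\tau=\Delta(P)$. For a family of valid trials with finite expected length, define
\[
\sL:=\frac{\gamma^2\,\E N}{2I},\qquad \sR:=\frac{\gamma^2\,\Reg}{2I}.
\]
The corresponding benchmarks are
\[
\sL_0:=\var\,m(X)+\E\Big\{\sum_a\sigma_a(X)\Big\}^2,\qquad \sR_0:=\Big\{\E\sum_a\sigma_a(X)\sqrt{g_a(X)}\Big\}^2 .
\]
We suppose $\sR_0>0$, since otherwise no trial has any regret.

\begin{theorem}\label{thm:safety}
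The following statements hold as $\gamma\to0$.
\begin{itemize}
\item[(a)] Every family of valid trials has $\liminf\sL\ge\sL_0$ and $\liminf\sR\ge\sR_0$.
\item[(b)] For each $\theta\in(0,1)$ there is a price $\kappa$, depending on $P$, for which Algorithm~\ref{alg} with $\cE=o(\gamma^{-2})$ has
\[
\lim\sL=\sL_0/\theta,\qquad \lim\sR\le\sR_0/(1-\theta).
\]
\item[(c)] Let $K=2$, $v=(-1,1)$ and $w<1$. For each $\epsilon\in(0,1)$ there is a law with $\sigma_a\equiv1/2$ for which every family of valid trials has $\limsup(\sL_0/\sL+\sR_0/\sR)\le(1-\epsilon)^{-2}$.
\item[(d)] Let $K=2$, let $\sigma_1=\sigma_2$ be constant, and let $g:=|u_1-u_2|>0$. If each $q_n$ gives the inferior arm a probability that does not depend on $x$, then $\liminf\sR\ge\sR_0\,\E g(X)/\{\E\sqrt{g(X)}\}^2$.
\end{itemize}
\end{theorem}

Taking $\theta=1/2$ gives a trial within a factor two of both the shortest and the safest valid trial, and part (c) shows that no smaller common factor is possible. Part (d) covers equal randomization. It also covers the clipped greedy rule, which a clipped Thompson sampler approaches when its posterior concentrates at the truth. The ratio in (d) is unbounded when harm is concentrated in a small subgroup, whatever clipping level and test are used.

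\section{Discussion}\label{sec:discussion}

For a prespecified contrast, the three questions of the introduction have a common answer. One trial controls both errors without burn-in, is nearly optimal under both hypotheses, and moves along the length--safety frontier as $\kappa$ varies.

The results have several limitations. First, we do not treat selection of a winner among several doses, or arms with $v_a=0$. Second, endpoints are bounded and immediately observed. Some tail restriction is necessary for finite-sample validity \citep{bs}. Third, as with Wald's test, optimality is claimed only at the two effects for which the trial is designed. Fourth, stopping is randomized, which may be unwelcome in a regulatory setting. Fifth, the constants are conservative, and we have not studied performance at early-phase sample sizes. Finally, the lower bound $d\log(1/\gamma)$ concerns drift-valid trials. Whether stationarity allows the logarithm to be removed remains open.

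\appendix
\section{Technical Results}\label{sec:technical}

\subsection{Additional Details}

The constants $c,C$ and those in $O(\cdot)$ depend only on $(K,\kappa,\sigma_0)$. Except in the proof of Theorem~\ref{thm:valid}, Assumption~\ref{as:var} holds and $\gamma\le\gamma_0$, with $\gamma_0$ decreased finitely many times as needed. In particular $2B\lambda_n\le1/6$. At each enrollment we then have $r-p\ge2B\lambda_n$, so $s_n(r-p)=\lambda_n$.

Write $\E_n:=\E[\,\cdot\mid\cH_{n-1}]$, $\lambda^*:=\gamma/V^*$ and $\psi^*(x):=\psi(\sigma(x),g(x),\rho^*)$. A \emph{variant} of Algorithm~\ref{alg} uses arbitrary predictable $\rho_n\in[0,5K^2/\kappa]$ and $\hat V_n\in[\sigma_0^2,B^2]$. For any variant put
\[
\varepsilon_n^2:=\|\hat\mu_n-\mu\|^2+\|q_n-q^*\|^2+(\hat V_n-V^*)^2 .
\]
The \emph{oracle variant} uses the true regressions, $\rho^*$ and $V^*$, so it has $\varepsilon_n=0$.

\paragraph{Moments}
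By (A1), $\E_nD_n=\Delta(P_n)-\tau$ for any forecasts. With $f:=\hat\mu_n-\mu$, the pseudo-outcome is the sum of the three uncorrelated terms $m-\tau$, $(Y-\mu_A)/q_{n,A}$ and $\sum_af_a-f_A/q_{n,A}$. Hence its conditional variance $\tilde V_n$ satisfies
\begin{equation}\label{eq:variance}
\sigma_0^2\le V(q_n)\le\tilde V_n\le V(q_n)+C\|\hat\mu_n-\mu\|^2 .
\end{equation}

\paragraph{Reflection}
Replace $(v,\tau,\hat\mu,\alpha,\beta,p,r)$ by $(-v,-\tau-\gamma,-\hat\mu,\beta,\alpha,1-r,1-p)$ and exchange the verdicts. Then $D_n$ becomes $\gamma-D_n$, the two hypotheses are exchanged, and $q^*,V^*,H^*$ are unchanged. Steps 2--4 keep their form, apart from tie-breaking, on which no bound below depends. It therefore suffices to treat
\[
\Delta(P)=\tau+\gamma,
\]
and we do so. The exception is Lemma~\ref{lem:track}, which uses the specific formulas for $\rho_n$ and $\hat V_n$ and is proved in both cases.

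\paragraph{Tilts}
For profile laws $P,Q$, let $\KL_q(P,Q)$ be the divergence between the laws of one observed record under allocation $q$. \emph{Tilting arm $a$ at $x$ by $t$}, where $|t|\le1/2$, means multiplying the conditional law of $(R(a),S(a))$ by $1-t\{Y(a)-\mu_a(x)\}$. The tilted arms are joined independently given $X$. Since $|Y(a)-\mu_a|\le1$, this defines a law. It lowers $\mu_a(x)$ by $t\sigma_a^2(x)$. The divergence $k_{a,x}(t):=-\E[\log(1-t\{Y(a)-\mu_a\})\mid x]$ satisfies
\begin{equation}\label{eq:tilt}
k_{a,x}'(t)=\sigma_a^2t\{1+O(|t|)\},\qquad k_{a,x}(t)=\tfrac12\sigma_a^2t^2\{1+O(|t|)\},\qquad 0<k''_{a,x}\le4 .
\end{equation}

\subsection{Some Useful Lemmas}

The lemmas are proved in Section~\ref{sec:lemmaproofs}.

\begin{lemma}[Allocation]\label{lem:alloc}
The maps $\psi$ and $\mathsf q$ are Lipschitz for $\rho\le5K^2/\kappa$, and $\sigma_0^2\le\psi\le(\sum_a\sigma_a)^2$. Moreover,
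\begin{equation}\label{eq:star}
V^*=\var\,m+\E\psi^*+\rho^*H^*=\rho^*(\kappa+H^*),\qquad \eta=\tfrac12\lambda^{*2}\rho^*+O(\gamma^3)\asymp\gamma^2 .
\end{equation}
For every rule $q\ge\uq$,
\begin{equation}\label{eq:stationary}
V(q)-V^*=-\rho^*\{H(q)-H^*\}+O(\|q-q^*\|^2).
\end{equation}
\end{lemma}

\begin{lemma}[Information bound]\label{lem:info}
Suppose a trial has $\E_PN<\infty$ and power at least $1-\beta$ under $P$. Suppose it declares efficacy with probability at most $\alpha$ under a population $(Q_n)$ whose log-likelihood ratios against $P$, per observed record, are uniformly bounded. Then $I\le\E_P\sum_{n\le N}\KL_{q_n}(P,Q_n)$.
\end{lemma}

\begin{lemma}[Least favorable laws]\label{lem:lfd}
(a) There is a law $Q$ with $\Delta(Q)=\tau$ such that, for every allocation rule $q$,
\[
\KL_q(P,Q)\le\eta\{\kappa+H(q)\}+C\gamma^4 .
\]
(b) For every rule $q$ there is a law $Q_q$, depending measurably on $q$, with $\Delta(Q_q)=\tau$ and
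\[
\KL_q(P,Q_q)\le\eta\{\kappa+H(q)\}+C\gamma^4-c\gamma^2\|q-q^*\|^2 .
\]
All these laws have uniformly bounded log-likelihood ratios against $P$ per observed record.
\end{lemma}

\begin{lemma}[The budgets waste little information]\label{lem:budget}
Every variant satisfies
\[
\E\sum_{n\le N}\log(1+\lambda_nD_n)\le I+C\gamma^2\ell_0 .
\]
\end{lemma}

\begin{lemma}[Information per participant]\label{lem:gain}
Every variant satisfies
\[
\E_n\log(1+\lambda_nD_n)\ge\eta\{\kappa+H(q_n)\}-C\gamma^2(\gamma^2+\varepsilon_n^2).
\]
\end{lemma}

\begin{lemma}[Tracking]\label{lem:track}
If $\Delta(P)\in\{\tau,\tau+\gamma\}$, Algorithm~\ref{alg} satisfies $\E\sum_{n\le N}\varepsilon_n^2\le C(\ell+\cE)$.
\end{lemma}

\subsection{Proofs of the Theorems}\label{sec:proofs}

\subsubsection{Proof of Theorem~\ref{thm:valid}}
We prove the result for every variant. First we check that $0<p<r<1$ until stopping. In a lottery, $p$ and $r$ are within $7/12$ of $z$. A surviving state thus stays in $(0,1)^2$, and its gap $r-p$ grows by the factor $3/2$, so each loop ends. In Step 4, $s_nB\le1/2$ keeps both coordinates in $(0,1)$, and the new gap is
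\[
(r-p)\{1+s_n(1-p-r)D_n\}-s_n\gamma r(1-r)\ \ge\ \frac{r-p}2-\frac\gamma{8B}.
\]
This is positive, because $B\ge5$ and $r-p\ge\min\{1/6,2\gamma/B\}$ at enrollment.

Lotteries preserve the conditional means of $p$ and $r$. If $\Delta(P_n)\le\tau$ for all $n$, then $\E_nD_n\le0$, so $p$ is a nonnegative supermartingale along the sequence of all updates. A lottery declares efficacy only by setting $p=1$, and this has probability at most $\alpha(1-\gamma^2)$. By the Azuma--Hoeffding inequality for the stopped sum, efficacy is declared at the deadline with probability at most $\exp\{-n_{\max}\gamma^2/(8B^2)\}\le\alpha\beta\gamma^2$. The total is at most $\alpha$.

If $\Delta(P_n)\ge\tau+\gamma$ for all $n$, the same argument applied to $1-r$ and $\gamma-D_n$ bounds the probability of futility by $\beta$. The trial always reaches a verdict, so its power is at least $1-\beta$. \hfill$\square$

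\subsubsection{Proof of Theorem~\ref{thm:main}}
Since $\{N\ge n\}\in\cH_{n-1}$, every trial has $\Cost(P)=\E\sum_{n\le N}\{\kappa+H(q_n)\}\ge\kappa\,\E N$.

\paragraph{Part 1: Lower bound}
For a valid trial of finite cost, Lemmas~\ref{lem:info} and~\ref{lem:lfd}(a) give $I\le(\eta+C\gamma^4)\Cost(P)$. As $\eta\asymp\gamma^2$ and $I\le\ell_0$,
\begin{equation}\label{eq:lower}
\Opt(P)\ge I/\eta-C\ell_0 .
\end{equation}

\paragraph{Part 2: Upper bound}
Summing Lemma~\ref{lem:gain} over $n\le N$ and applying Lemma~\ref{lem:budget}, every variant satisfies
\[
(\eta-C\gamma^4)\Cost(P)\le I+C\gamma^2\Big(\ell_0+\E\sum_{n\le N}\varepsilon_n^2\Big).
\]
Therefore
\begin{equation}\label{eq:upper}
\Cost(P)\le I/\eta+C\Big(\ell_0+\E\sum_{n\le N}\varepsilon_n^2\Big).
\end{equation}
The oracle variant is valid and has $\varepsilon_n=0$. Together with \eqref{eq:lower} and \eqref{eq:star}, this proves (a). Part (b) follows from \eqref{eq:lower}, \eqref{eq:upper} and Lemma~\ref{lem:track}. \hfill$\square$

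\subsubsection{Proof of Theorem~\ref{thm:learn}}

\paragraph{Part (a)}
We may assume the cost is finite. The drifting population $Q_n:=Q_{q_n}$ belongs to the null. Lemmas~\ref{lem:info} and~\ref{lem:lfd}(b) give
\[
I+c\gamma^2\,\E\sum_{n\le N}\|q_n-q^*\|^2\le(\eta+C\gamma^4)\Cost(P).
\]
Divide by $\eta+C\gamma^4$ and use Theorem~\ref{thm:main}(a).

\paragraph{Part (b)}
We use the following result \citep[Theorem 11.8]{cbl}. For any sequence with $|\varphi_i|\le1$ and $|y_i|\le1$, the forecasts $\hat y_i=\varphi_i^T(\mathrm{Id}+\sum_{j\le i}\varphi_j\varphi_j^T)^{-1}\sum_{j<i}y_j\varphi_j$ satisfy, for all $\vartheta$ and $n$,
\[
\sum_{i\le n}\{(\hat y_i-y_i)^2-(\vartheta^T\varphi_i-y_i)^2\}\le|\vartheta|^2+d\log(1+n/d).
\]
Run this forecaster on the participants assigned to arm $a$, with response $Y$, $Y^2$ or $U$. Its next prediction is an $\cH_{n-1}$-measurable function $\hat y_n(x)$. Let $y(x)$ be the true regression function. Taking expectations and using $q_{n,a}\ge\uq$,
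\[
\uq\;\E\sum_{n\le N}\{\hat y_n(X_n)-y(X_n)\}^2\le d+d\log(1+n_{\max})+b^2\,\E N .
\]
The linear forecasts $\hat\mu$ and $\hat u$ are these predictions clipped to their ranges, and $\hat\sigma^2$ is the second-moment prediction minus $\hat\mu^2$, clipped to $[\sigma_0^2,1]$. These operations and the square root are Lipschitz and return the true values when given the true regressions. Since $\log(1+n_{\max})\le C\ell$, we obtain $\cE\le C(d\ell+b^2\E N)$. Now apply Theorem~\ref{thm:main}(b).

\paragraph{Part (c)}
For $\xi\in[0,1]^d$ define $P_\xi$ as follows. The stratum $X$ is uniform on $[d]$. Given $X=j$, the endpoints are independent, with
\[
R(1)\sim\mathrm{Ber}\big(\tfrac{1-\gamma}2\big),\quad R(2)\sim\mathrm{Ber}\big(\tfrac{1+\gamma}2\big),\quad S(1)=1,\quad 2S(2)\sim\mathrm{Ber}(\xi_j).
\]
This law is $0$-linear, with $m\equiv\gamma$, $\sigma_a^2\equiv(1-\gamma^2)/4\ge\sigma_0^2$, $g_1=0$ and $g_2(j)=(1-\gamma-\xi_j/2)/2$. From $\sigma_a^2/q_a^{*2}=\psi^*+\rho^*g_a$ and $\kappa\rho^*=\E\psi^*$,
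\[
g_2=\kappa\,\frac{(q_2^*)^{-2}-(q_1^*)^{-2}}{\E[(q_1^*)^{-2}]} .
\]
The right side is Lipschitz in $L_2$ on rules bounded below by $\uq$. Inserting $q_n$, clipped to $[\uq,1-\uq]$, gives an $\cH_{n-1}$-measurable estimator $\hat\xi_n$ with $d^{-1}|\hat\xi_n-\xi|^2\le C\|q_n-q^*\|^2$.

By Lemma~\ref{lem:lfd}(a) and Pinsker's inequality, the laws of $\cH_{n-1}$ under $P_\xi$ and its least favorable null are within $1/4$ in total variation for $n\le c\gamma^{-2}$. For such $n$, $\P_\xi(N<n,\text{ efficacy})\le1/2$. The power is at least $3/4$, so $\P_\xi(N\ge n)\ge1/4$.

Now draw the $\xi_j$ independently and uniformly. Let $n_j$ count the participants before $n$ in stratum $j$ and arm 2. Given $\cH_{n-1}$, the variable $\xi_j$ has a beta law with parameter sum $n_j+2$, so its variance is $\E_n[\xi_j(1-\xi_j)]/(n_j+2)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E\big[\mathbb I\{N\ge n\}\,d^{-1}|\hat\xi_n-\xi|^2\big]
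&\ge\frac1d\,\E\Big[\mathbb I\{N\ge n\}\sum_j\frac{\xi_j(1-\xi_j)}{n_j+2}\Big]\\
&\ge\frac{\E\big[\P_\xi(N\ge n)\{\sum_j\sqrt{\xi_j(1-\xi_j)}\}^2\big]}{d(n+2d)}\ \ge\ \frac{cd}{n+2d}.
\end{align*}
For $d\le1/\gamma$ and small $\gamma_0$, the sum over $n\le c\gamma^{-2}$ is at least $cd\log(1/\gamma)$. Hence some $\xi$ has $\E_\xi\sum_{n\le N}\|q_n-q^*\|^2\ge cd\log(1/\gamma)$, and part (a) completes the proof. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:safety}}

\paragraph{Part (a)}
By the Cauchy--Schwarz inequality, $V(q)\ge\sL_0$ for every $q$. Since $\Cost\le(\kappa+1)\E N$, Theorem~\ref{thm:main}(a) gives $\liminf\sL\ge\sL_0\kappa/(\kappa+1)$ for every $\kappa$. Let $\kappa\to\infty$.

For regret, tilt arm $a$ at $x$ by $\gamma\sqrt{g_a(x)}/\{\sigma_a(x)\sqrt{\sR_0}\}$. This lowers $\Delta$ by exactly $\gamma$. By \eqref{eq:tilt} and Lemma~\ref{lem:info}, $I\le\{1+o(1)\}\gamma^2\Reg/(2\sR_0)$.

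\paragraph{Part (b)}
By Lemma~\ref{lem:track}, $|\Reg-H^*\E N|\le C\{\E N\cdot(\ell+\cE)\}^{1/2}=o(\gamma^{-2})$. Theorem~\ref{thm:main} then gives $(\sL,\sR)\to(V^*,V^*H^*)$. Lemma~\ref{lem:alloc} gives $V^*\le\sL_0+\rho^*H^*$. Also $q_a^*g_a\le\sigma_a\sqrt{g_a/\rho^*}$, so $\rho^*H^{*2}\le\sR_0$. Therefore
\[
\frac{\sL_0}{V^*}+\frac{\sR_0}{V^*H^*}\ge\frac{\sL_0+\rho^*H^*}{V^*}\ge1 .
\]
Every $\rho>0$ equals $\rho^*$ for the price $\kappa=\{\var\,m+\E\psi(\sigma,g,\rho)\}/\rho$. The variance $V(\mathsf q(\sigma,g,\rho))$ is continuous in $\rho$, equals $\sL_0$ at zero, and is at least $\sqrt{\rho\,\sR_0}$. So some $\kappa$ gives $V^*=\sL_0/\theta$, and the display yields $V^*H^*\le\sR_0/(1-\theta)$.

\paragraph{Part (c)}
Let both efficacy outcomes be $\mathrm{Ber}(1/2)$, independently of $X$. Let $S(1)=1$ and $S(2)=\mathbb I\{X\notin G\}$, where $\P(X\in G)=\epsilon$. Then $\sL_0=1$ and $\sR_0=\epsilon^2(1-w)/4$. Tilt both arms outside $G$ by $t\ge0$, and arm 2 on $G$ by $t'\ge0$, where $2(1-\epsilon)t+\epsilon t'=4\gamma$. This lowers $\Delta$ by $\gamma$. Lemma~\ref{lem:info} gives, uniformly in such $(t,t')$,
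\[
I\le\frac{1+o(1)}8\Big\{t^2\,\E N+t'^2\,\frac{\Reg}{1-w}\Big\}.
\]
The minimum of the braces is $16\gamma^2/\{4(1-\epsilon)^2/\E N+\epsilon^2(1-w)/\Reg\}$. Rearranging gives $(1-\epsilon)^2\sL_0/\sL+\sR_0/\sR\le1+o(1)$.

\paragraph{Part (d)}
Let $M$ be the expected number of inferior allocations, so that $\Reg=M\,\E g$. Tilt the inferior arm at every $x$ by $\gamma/\sigma_1^2$. Lemma~\ref{lem:info} gives $I\le\{1+o(1)\}\gamma^2M/(2\sigma_1^2)$. Thus $\liminf\sR\ge\sigma_1^2\E g$, while $\sR_0=\sigma_1^2(\E\sqrt g)^2$. \hfill$\square$

\subsection{Proofs of the Technical Lemmas}\label{sec:lemmaproofs}

\subsubsection{Proof of Lemma~\ref{lem:alloc}}
An arm with $g_a=0$ gives $\psi\ge\sigma_0^2$, and $1\le\sum_a\sigma_a/\sqrt\psi$ gives the upper bound. Extend $\psi$ to all $g\in[0,1]^K$ as the root of $\sum_a\sigma_a(\psi+\rho g_a)^{-1/2}=1$ exceeding $-\rho\min_ag_a$. At this root $\psi+\rho g_a\ge\sigma_0^2$. By the implicit function theorem, $\psi$ and $\mathsf q$ are smooth on a compact convex set, and hence Lipschitz.

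We have $\sigma_a^2/q_a^{*2}=\psi^*+\rho^*g_a$. Multiplying by $q_a^*$, summing, and using the definition of $\rho^*$ gives the identities for $V^*$. Since $D^*$ is bounded with mean $\gamma$ and variance $V^*$, we have $\E\log(1+\lambda^*D^*)=\gamma^2/(2V^*)+O(\gamma^3)$, which gives the formula for $\eta$. Finally, $\sum_a(q_a-q_a^*)=0$ implies
\[
V(q)-V^*+\rho^*\{H(q)-H^*\}=\E\sum_a\frac{\sigma_a^2(q_a-q_a^*)^2}{q_aq_a^{*2}},
\]
which proves \eqref{eq:stationary}. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:info}}
This is Wald's change-of-measure argument. Let $Z$ be the log-likelihood ratio of $P$ against $(Q_n)$ at stopping. Allocation probabilities and coin tosses cancel, so optional stopping gives $\E_PZ=\E_P\sum_{n\le N}\KL_{q_n}(P,Q_n)$. For either verdict $F$ we have $Q(F)=\E_P[\mathbb I_Fe^{-Z}]$. Jensen's inequality gives $\E_P[\mathbb I_FZ]\ge P(F)\log\{P(F)/Q(F)\}$. The two $Q$-probabilities sum to at most one, so adding the inequalities gives $\E_PZ\ge\kl(P(\text{efficacy}),Q(\text{efficacy}))\ge\kl(1-\beta,\alpha)$. \hfill$\square$

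\subsubsection{Proof of Lemma~\ref{lem:lfd}}

\paragraph{Part (a)}
Give $X$ the density $1-\lambda^*\{m(x)-\Delta(P)\}$ with respect to its law under $P$. For $|\zeta|\le\sigma_0^2/2$, tilt arm $a$ at $x$ by the positive solution $t_a(x)$ of
\begin{equation}\label{eq:equalize}
k_{a,x}(t_a)=\tfrac12\lambda^{*2}\{\psi^*(x)+\zeta\}+\eta\,g_a(x).
\end{equation}
By \eqref{eq:star}, the right side is $\frac12\lambda^{*2}\{\sigma_a^2/q_a^{*2}+\zeta+O(\gamma)\}\asymp\gamma^2$. By \eqref{eq:tilt}, the solution exists, is measurable in $x$ and continuous in $\zeta$, and satisfies
\[
t_a=\lambda^*\sqrt{(q_a^*)^{-2}+\zeta/\sigma_a^2}+O(\gamma^2)
\]
uniformly. The resulting law $Q$ has
\begin{equation}\label{eq:shift}
\Delta(Q)-\tau=\gamma-\lambda^*\var\,m-\E_Q\sum_at_a\sigma_a^2=\lambda^*\{V^*-F(\zeta)\}+O(\gamma^2),
\end{equation}
where $F(\zeta):=\var\,m+\E\sum_a\sigma_a^2\{(q_a^*)^{-2}+\zeta/\sigma_a^2\}^{1/2}$. We have $F(0)=V^*$ and $F'\ge c$. The intermediate value theorem therefore gives $\zeta=O(\gamma)$ with $\Delta(Q)=\tau$ exactly. Fix this $\zeta$, so that $t_a=\lambda^*/q_a^*+O(\gamma^2)$.

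Under allocation $q^*$, the likelihood ratio of one record is $dQ/dP=1-\lambda^*D^*+O(\gamma^2)$. Hence
\[
\Lambda:=(1+\lambda^*D^*)\frac{dQ}{dP}=1+O(\gamma^2).
\]
The pseudo-outcome is unbiased under every law, so $\E_P\Lambda=1+\lambda^*\E_QD^*=1$. It follows that
\[
\KL_{q^*}(P,Q)-\eta(\kappa+H^*)=-\E_P\log\Lambda=O(\gamma^4).
\]
In \eqref{eq:equalize}, only the last term depends on the arm. Thus every rule $q$ satisfies $\KL_q(P,Q)=\KL_{q^*}(P,Q)+\eta\{H(q)-H^*\}$, which proves (a).

\paragraph{Part (b)}
Put $z_a:=q_a/q_a^*-\nu$, with the constant $\nu\in[0,1/\uq]$ chosen so that $\E_Q\sum_a\sigma_a^2z_a=0$. Then $|z_a|\le1/\uq$. Obtain $Q_q$ from $Q$ by replacing $t_a$ with $t_a-\epsilon\gamma z_a$, where $\epsilon\in(0,1]$. By the first equality in \eqref{eq:shift}, $\Delta(Q_q)=\tau$. Since $k'_{a,x}(t_a)=\lambda^*\sigma_a^2/q_a^*+O(\gamma^2)$,
\[
\KL_q(P,Q_q)-\KL_q(P,Q)=-\epsilon\gamma\lambda^*\,\E_P\sum_a\sigma_a^2(z_a+\nu)z_a+O(\gamma^3\|z\|+\epsilon^2\gamma^2\|z\|^2).
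\]
The covariate density of $Q$ is $1+O(\gamma)$, so $\E_P\sum_a\sigma_a^2z_a=O(\gamma\|z\|)$. For a small constant $\epsilon$, the display is therefore at most $-c\gamma^2\|z\|^2+C\gamma^4$. Finally, $1-\nu=\sum_bq_b^*z_b$ and $q_a-q_a^*=q_a^*(z_a+\nu-1)$. Hence $\|q-q^*\|\le C\|z\|$, and (b) follows from (a). \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:budget}}
We follow the nonnegative potential $\kl(r,p)$, which is zero at $(0,0)$ and $(1,1)$. For $p<r$ we have $|\partial_p\kl|\le1/p$ and $|\partial_r\kl|\le\log[1/\{p(1-r)\}]$. Its initial value is therefore at most $I+C\gamma^2\ell_0$.

\paragraph{Lotteries}
Let $J(x,y):=x\log(x/y)-x+y$, so that $0\le J(x,y)\le(x-y)^2/y$. For $z=0$, the expected increase of the potential is
\[
\tfrac23\kl\big(\tfrac32r,\tfrac32p\big)-\kl(r,p)=J\big(\tfrac23-r,\tfrac23-p\big)-J(1-r,1-p)\le12(r-p)^2,
\]
using only $p,r\le7/12$. The case $z=1$ follows on replacing $(r,p)$ by $(1-r,1-p)$. Each lottery has $r-p\le C\gamma$ and ends the trial with probability $1/3$. At most three are held in expectation, so their total contribution is at most $C\gamma^2$.

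\paragraph{Enrollments}
Drop the index $n$, and let $(p',r')$ be the state after Step 4. For $j\in\{0,1\}$ put
\[
\pi_j:=r^j(1-r)^{1-j},\qquad f_j:=1+s(j-r)(D-\gamma),\qquad h_j:=1+s(j-p)D .
\]
Step 4 multiplies the $j$-th mass of $\mathrm{Ber}(r)$ by $f_j$, and that of $\mathrm{Ber}(p)$ by $h_j$. Both factors lie in $[1/2,3/2]$. Since $\E_nf_j=1$,
\begin{equation}\label{eq:chain}
\E_n\kl(r',p')=\kl(r,p)-\E_n\sum_j\pi_jf_j\log(h_j/f_j).
\end{equation}
Using $s(r-p)=\lambda$, direct expansion gives
\[
h_j-(1+\lambda D)f_j=s(j-r)\{\gamma-\lambda D(D-\gamma)\}.
\]
Hence $h_j/f_j=(1+\lambda D)(1+\delta_j)$, where $|\delta_j|\le C\gamma s|j-r|$ and $\sum_j\pi_jf_j\delta_j=0$. We also have $\sum_j\pi_jf_j=1$, $\sum_j\pi_j(j-r)^2=r(1-r)$ and $\log(1+\delta_j)\ge\delta_j-\delta_j^2$. Therefore
\begin{equation}\label{eq:waste}
\sum_j\pi_jf_j\log(h_j/f_j)\ge\log(1+\lambda D)-C\gamma^2s^2r(1-r).
\end{equation}

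\paragraph{The entropy bound}
Let $\mathrm{Ent}(r)\le\log2$ be the binary entropy. On $[1/2,3/2]$ we have $J(f,1)\ge(f-1)^2/3$. Since $\E_nr'=r$, it follows from \eqref{eq:variance} that
\[
\mathrm{Ent}(r)-\E_n\mathrm{Ent}(r')=\E_n\kl(r',r)=\E_n\sum_j\pi_jJ(f_j,1)\ge\tfrac13\sigma_0^2\,s^2r(1-r).
\]
By concavity, lotteries do not increase the expected entropy. The expected sum of $s^2r(1-r)$ over all enrollments is thus at most $3\log2/\sigma_0^2$.

Now sum \eqref{eq:chain} and the lottery increments over the trial, and insert \eqref{eq:waste}. The final potential is nonnegative, which gives the lemma. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:gain}}
Write $\log(1+y)=y-y^2/2+\chi(y)$. For $|y|\le1/2$ we have $|\chi(y)|\le|y|^3$ and $|\chi'(y)|\le2y^2$. Let $D_n^{(a)}$ be the pseudo-outcome that would result from arm $a$. It is uniformly Lipschitz in $(\hat\mu_n(X),q_n(X))$, and $\E_n\chi(\lambda_nD_n)=\E_n\sum_aq_{n,a}\chi(\lambda_nD_n^{(a)})$. Also $|\lambda_n-\lambda^*|\le C\gamma\varepsilon_n$. Hence
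\[
\E_n\chi(\lambda_nD_n)-\E\chi(\lambda^*D^*)=O(\gamma^3\varepsilon_n).
\]
The quadratic part has conditional mean $\gamma^2\Phi(\hat V_n,\tilde V_n)+O(\gamma^4)$, where $\Phi(x,y):=1/x-y/(2x^2)$. At $(V^*,V^*)$ the gradient of $\Phi$ is $(0,-1/(2V^{*2}))$. By \eqref{eq:variance} and \eqref{eq:stationary},
\[
\tilde V_n-V^*=-\rho^*\{H(q_n)-H^*\}+O(\varepsilon_n^2),\qquad H(q_n)-H^*=O(\varepsilon_n).
\]
Since $\varepsilon_n$ is bounded, Taylor's theorem gives
\[
\E_n\log(1+\lambda_nD_n)=\eta(\kappa+H^*)+\tfrac12\lambda^{*2}\rho^*\{H(q_n)-H^*\}+O(\gamma^2\varepsilon_n^2+\gamma^3\varepsilon_n+\gamma^4).
\]
By \eqref{eq:star}, replacing $\frac12\lambda^{*2}\rho^*$ with $\eta$ costs another $O(\gamma^3\varepsilon_n)$. Conclude with $2\gamma\varepsilon_n\le\gamma^2+\varepsilon_n^2$. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:track}}
We use two facts. Hardy's inequality states that $\sum_n(n^{-1}\sum_{i\le n}y_i)^2\le4\sum_iy_i^2$ for nonnegative $y_i$. Also, if $M_n$ is the average of the first $n$ terms of a bounded martingale difference sequence, set to zero after $N$, then $\E\sum_{n\le n_{\max}}M_n^2\le C\log(1+n_{\max})\le C\ell$.

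The first round contributes $O(1)$. For $n\ge2$, the left side minus the right side of \eqref{eq:rho} increases in $\rho$ at rate at least $\kappa$. Evaluate this difference at $\rho^*$. By Lemma~\ref{lem:alloc} and $\E(m-\tau)^2=\var\,m+O(\gamma^2)$,
\[
|\rho_n-\rho^*|\le C\Big\{\frac1{n-1}\sum_{i<n}e_i(X_i)+|M_{n-1}|+\gamma^2\Big\},
\]
where $M$ averages the centered variables $\{m(X_i)-\tau\}^2+\psi^*(X_i)$. Since $\gamma^4n_{\max}\le C\ell$, the two facts give $\E\sum_{n\le N}(\rho_n-\rho^*)^2\le C(\ell+\cE)$.

Put $y_n:=\|\hat\mu_n-\mu\|+\|q_n-q^*\|$. By Lemma~\ref{lem:alloc}, $y_n^2\le C\{\E_ne_n(X_n)^2+(\rho_n-\rho^*)^2\}$, so $\E\sum_{n\le N}y_n^2\le C(\ell+\cE)$. By \eqref{eq:variance}, $|\E_iD_i^2-V^*|\le Cy_i+\gamma^2$. As $V^*\ge\sigma_0^2$, the truncation in Step 1 does not increase the error, and
\[
|\hat V_n-V^*|\le\frac C{n-1}\sum_{i<n}y_i+|M'_{n-1}|+\gamma^2,
\]
where $M'$ averages $D_i^2-\E_iD_i^2$. A second application of the two facts completes the proof. \hfill$\square$

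\begin{thebibliography}{99}\small
\bibitem[Adusumilli(2022)]{adusumilli} Adusumilli, K. (2022). How to sample and when to stop sampling: the generalized Wald problem and minimax policies. arXiv:2210.15841.
\bibitem[Armstrong(2022)]{armstrong} Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\bibitem[Baas et al.(2026)]{baas} Baas, S., ter Schure, J., and van Rosmalen, J. (2026). Adaptive clinical trials based on design-optimal e-values with automatic curtailment. arXiv:2605.28653.
\bibitem[Bahadur and Savage(1956)]{bs} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122.
\bibitem[Bibaut et al.(2022)]{bibaut} Bibaut, A., Kallus, N., and Lindon, M. (2022). Near-optimal non-parametric sequential tests and confidence sequences with possibly dependent observations. arXiv:2212.14411.
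\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\bibitem[Chernoff(1959)]{chernoff} Chernoff, H. (1959). Sequential design of experiments. \emph{Ann. Math. Statist.}, 30:755--770.
\bibitem[Cho and Kallus(2026)]{cho} Cho, B. M. and Kallus, N. (2026). Exploration in the limit. arXiv:2601.00084.
\bibitem[Cook et al.(2024)]{cook} Cook, T., Mishler, A., and Ramdas, A. (2024). Semiparametric efficient inference in adaptive experiments. In \emph{Causal Learning and Reasoning}, 1033--1064.
\bibitem[Dai et al.(2023)]{dai} Dai, J., Gradu, P., and Harshaw, C. (2023). Clip-OGD: an experimental design for adaptive Neyman allocation in sequential experiments. In \emph{NeurIPS}.
\bibitem[Fischer and Ramdas(2024)]{fischer} Fischer, L. and Ramdas, A. (2024). Improving the (approximate) sequential probability ratio test by avoiding overshoot. arXiv:2410.16076.
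\bibitem[Foster and Rakhlin(2020)]{foster} Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. In \emph{ICML}.
\bibitem[Garivier and Kaufmann(2016)]{gk} Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. In \emph{COLT}.
\bibitem[Hayre(1979)]{hayre} Hayre, L. S. (1979). Two-population sequential tests with three hypotheses. \emph{Biometrika}, 66:465--474.
\bibitem[Kanrar et al.(2025)]{kanrar} Kanrar, R., Li, C., Ghodsi, Z., and Gamalo, M. (2025). Risk-inclusive contextual bandits for early phase clinical trials. arXiv:2507.22344.
\bibitem[Koning and van Meer(2025)]{koning} Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.
\bibitem[Larsson et al.(2025)]{larsson} Larsson, M., Ramdas, A., and Ruf, J. (2025). The numeraire e-variable and reverse information projection. \emph{Ann. Statist.}, 53.
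\bibitem[Li and Simchi-Levi(2026)]{ls} Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
\bibitem[Li et al.(2024)]{lsz} Li, J., Simchi-Levi, D., and Zhao, Y. (2024). Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552.
\bibitem[M\"uller and Sch\"afer(2001)]{ms} M\"uller, H.-H. and Sch\"afer, H. (2001). Adaptive group sequential designs for clinical trials. \emph{Biometrics}, 57:886--891.
\bibitem[Proschan and Evans(2020)]{pe} Proschan, M. and Evans, S. (2020). Resist the temptation of response-adaptive randomization. \emph{Clin. Infect. Dis.}, 71:3002--3004.
\bibitem[Proschan and Hunsberger(1995)]{ph} Proschan, M. A. and Hunsberger, S. A. (1995). Designed extension of studies based on conditional power. \emph{Biometrics}, 51:1315--1324.
\bibitem[Qin and Russo(2024)]{qin} Qin, C. and Russo, D. (2024). Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592.
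\bibitem[Ramdas and Manole(2023)]{manole} Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
\bibitem[Robbins and Siegmund(1974)]{robbins} Robbins, H. and Siegmund, D. (1974). Sequential tests involving two populations. \emph{J. Amer. Statist. Assoc.}, 69:132--139.
\bibitem[Wald and Wolfowitz(1948)]{ww} Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. \emph{Ann. Math. Statist.}, 19:326--339.
\bibitem[Waudby-Smith et al.(2024)]{asympcs} Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H., and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.}, 52:2613--2640.
\bibitem[Waudby-Smith and Ramdas(2024)]{wsr} Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{J. R. Stat. Soc. B}, 86:1--27.
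\end{thebibliography}
\end{document}
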